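\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\vb}{\bar{v}_\pi}
\newcommand{\Pb}{\bar{\mathcal{P}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\hi}{\texttt{hi}}
\newcommand{\lo}{\texttt{lo}}

\title{Learning Retrospective Knowledge Off-Policy\\ without Learning the Density Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that retrospective knowledge can be learned off-policy at the minimax rate, however slowly the target policy mixes. Reverse General Value Functions (Reverse GVFs) describe the past of an agent given its present state. Existing off-policy methods that recover them rely on the stationary density ratio, which no fixed number of samples suffices to estimate, even when it is one of two known functions. We avoid estimating it by reducing the problem to online portfolio selection. Given classes $\cW$ and $\cF$ that contain the ratio and the Reverse GVF, our incremental algorithm has mean squared error $O(CH^3\log(|\cW||\cF|)/n)$ after $n$ transitions for discounted questions, and $O(CH^4\log(|\cW||\cF|)/n)$ for arbitrary discount functions. Here $C$ bounds the importance weights and $H$ is how far back the question looks. No bound on the mixing time and no Bellman completeness is assumed. We prove that both rates are optimal and that the class $\cW$ cannot be dispensed with. The same algorithm learns the distribution of the reverse return and the time-reversed chain itself.
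\end{abstract}

\section{Introduction}
\label{sec:intro}
General Value Functions (GVFs) let an agent answer predictive questions about many policies from one stream of experience \citep{sutton2011}. \citet{zhang2020reverse} introduced Reverse GVFs to do the same for questions about the past. Off-policy learning is harder in this direction. The ordinary Bellman equation conditions on the state that a transition leaves, so it holds however that state is sampled. The reverse Bellman equation conditions on the state that a transition enters. Sampling the predecessors in the wrong proportions therefore changes its solution, even with a look-up table.

The known remedy is to weight each transition by the density ratio $\tau \doteq d_\pi/d_\mu$ of the stationary distributions of the target policy $\pi$ and the behavior policy $\mu$. \citet{zhang2020reverse} prove convergence when $\tau$ is given and point out that their guarantee does not cover a learned ratio. \citet{xu2021} learn the ratio alongside the Reverse GVF, under a nonsingularity condition.

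To see what this remedy asks for, consider a variant of the microdrone of \citet{zhang2020reverse}. The drone patrols two rooms, each with its own charger. Under $\mu$ it moves freely between them. Under $\pi$ it stays in its room, except that it very rarely drifts through the door. We have data from $\mu$ and two questions about $\pi$.
\begin{question}
\label{q:ratio}
What fraction of its time does the drone spend in the first room?
\end{question}
\begin{question}
\label{q:reverse}
When the drone is seen at a given location, how much energy has it used on average since it last charged?
\end{question}
Estimating $\tau$ requires an answer to Question~\ref{q:ratio}. That answer depends on the quotient of two tiny probabilities, about which the data may say nothing. Question~\ref{q:reverse} looks only a few steps back and should be easy. In this example we could treat the rooms separately. A general chain, however, has regions that leak into each other at every time scale, and in a large state space the learner cannot see where they are. Is retrospective knowledge still learnable, at a cost that depends on the horizon of the question and not on the mixing of the chain?

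We prove that it is, and we determine the cost. Our algorithm, \emph{Portfolio Reverse TD}, lets candidate pairs of a ratio and a value function bet on each transition. By stationarity, betting on the true ratio does not lose on a logarithmic scale, however wrong the current estimate of the ratio is. Any error in the current value estimate is then a profit for the true pair. The total wealth is fixed, so the total error is bounded. The argument never requires the ratio to be identified.

Theorem~\ref{thm:upper} gives the resulting rates, and Theorem~\ref{thm:lower} gives matching lower bounds. The exponent of the horizon is three for discounted questions and four for general ones. In Appendix~\ref{sec:failure}, we show that two natural alternatives fail: the ratio cannot be estimated, and no method that selects one candidate value function, or averages the candidates with the same weights at all states, has a uniform guarantee.

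\section{Background}
\label{sec:bg}
We consider a Markov Decision Process (MDP) with a finite state space $\cS$, finitely many actions, rewards in $[0,1]$, and a discount function $\gamma:\cS\to[0,1]$.
\begin{assumption}
\label{assu:ergodic}
The chains induced by $\pi$ and $\mu$ are ergodic, $\mu(a|s)>0$ whenever $\pi(a|s)>0$, and $\gamma(s)<1$ for some $s$.
\end{assumption}
Ergodicity serves only to make $d_\pi$ and $d_\mu$ well defined and positive. We write $\E_\pi$ for the expectation over a transition $(S,A,R,S')$ with $S\sim d_\pi$ and $A\sim\pi(\cdot|S)$, and we define $\E_\mu$ likewise. With $\rho(s,a)\doteq\pi(a|s)/\mu(a|s)$, every function $X$ of the transition satisfies
\begin{equation}
\label{eq:change}
\E_\mu[\tau(S)\rho(S,A)X]=\E_\pi[X].
\end{equation}
Let $r_\pi(s)\doteq\E_\pi[R\,|\,S=s]$ and $\|g\|^2\doteq\sum_s d_\pi(s)g(s)^2$. The letter $c$ denotes positive universal constants, which may differ between occurrences.

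Along a trajectory of $\pi$, the reverse return is $\bar G_t\doteq R_t+\gamma(S_{t-1})\bar G_{t-1}$ with $\bar G_0\doteq0$. By Theorem~1 of \citet{zhang2020reverse}, the Reverse GVF $\vb(s)\doteq\lim_{t\to\infty}\E[\bar G_t\,|\,S_t=s]$ exists and is the unique solution of
\begin{equation}
\label{eq:bellman}
\vb(s')=\E_\pi[R+\gamma(S)\vb(S)\,|\,S'=s'].
\end{equation}
Define $(\Pb g)(s')\doteq\E_\pi[\gamma(S)g(S)\,|\,S'=s']$ and $h\doteq\sum_{j\ge0}\Pb^j1$. The function $h$ is the Reverse GVF of the unit reward, so $0\le\vb\le h$. For the drone, it is the expected time since the last charge. We call a question \emph{discounted} with horizon $H$ if $\gamma(s)\le1-1/H$ for all $s$, which implies $h\le H$.

The learner knows $\rho$ and $\gamma$ and receives independent transitions $(S_t,A_t,R_t,S_t')$, $t=1,\dots,n$, distributed as under $\E_\mu$. It knows neither the dynamics nor $d_\mu$. It has two function classes $\cW$ and $\cF$ and two constants $C,H\ge1$.
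\begin{assumption}
\label{assu:bounded}
We have $h\le H$. Every $f\in\cF$ maps $\cS$ to $[0,H]$. Every $w\in\cW$ maps $\cS$ to $[0,\infty)$ and satisfies $w(s)\rho(s,a)\le C$ for all $s,a$. Each class is either finite, or compact and convex.
\end{assumption}
\begin{assumption}
\label{assu:real}
$\tau\in\cW$ and $\vb\in\cF$.
\end{assumption}
The complexity of a finite class is the logarithm of its size. The complexity of a convex class of dimension $K$ is $K\log(n+1)+1$. We write $N_n$ for the sum of the complexities of $\cW$ and $\cF$. Convex classes cover linear function approximation and look-up tables.

\section{Portfolio Reverse TD}
\label{sec:main}
The algorithm maintains a probability measure $\lambda_t$ on $\cW\times\cF$, which we regard as the wealth of the candidates. It starts from the uniform measure $\lambda_1$. At step $t$, it forms
\begin{equation}
\label{eq:predict}
w_t(s)\doteq\int w(s)\,d\lambda_t(w,f),\qquad v_t(s)\doteq\frac{1}{w_t(s)}\int w(s)f(s)\,d\lambda_t(w,f).
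\end{equation}
Thus a candidate has most influence at the states that it claims $\pi$ visits most. The Reverse TD error $\delta_t\doteq R_t+\gamma(S_t)v_t(S_t)-v_t(S'_t)$ gives each value function the score
\begin{equation}
\label{eq:score}
L_t(f)\doteq1+\beta\big(v_t(S'_t)\big)\,\delta_t\,\big(f(S'_t)-v_t(S'_t)\big),\qquad\beta(x)\doteq\frac{1}{(H+x)(7H-x)}.
\end{equation}
As $|\delta_t|\le2H$, the score lies in $[5/7,9/7]$. The update is $d\lambda_{t+1}\doteq M_t\,d\lambda_t$, where
\begin{equation}
\label{eq:update}
M_t(w,f)\doteq1+\frac{\rho(S_t,A_t)}{2C}\left(\frac{w_t(S_t)}{w_t(S'_t)}\,w(S'_t)L_t(f)-w(S_t)\right).
\end{equation}
Each candidate pays in proportion to its weight at the departure state. The payments are shared out according to the weights at the arrival state and the scores. Wealth is conserved, so no normalization is needed. The output is $\hat v_n\doteq\frac1n\sum_{t=1}^nv_t$.

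\begin{theorem}
\label{thm:upper}
(Convergence without mixing) Let $\omega\doteq\min_s\{r_\pi(s)+H(1-\gamma(s))\}$. Under Assumptions~\ref{assu:ergodic}--\ref{assu:real}, Portfolio Reverse TD satisfies
\[
\E\|\hat v_n-\vb\|^2\le\min\left\{\frac{240H^3}{\omega},\;cH^4\right\}\frac{CN_n}{n},
\]
where the first term is infinite if $\omega=0$. If both classes are finite, then also $v_t\to\vb$ with probability 1.
\end{theorem}
The proof is in Appendix~\ref{sec:proofs}. The algorithm does not need to know $\omega$. Discounted questions have $\omega\ge1$. The cubic rate also holds for undiscounted questions in which each step has an expected reward bounded away from zero, such as the energy use of the drone. Taking all admissible functions as $\cW$ and $\cF$ gives the tabular rate $O(CH^3|\cS|\log(n+1)/n)$ for discounted questions.

The step that removes mixing is short. Concavity of the logarithm and Eq~\eqref{eq:change} give
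\[
\E_\mu[\log M_t(\tau,\vb)]\ge\frac{1}{2C}\,\E_\pi\left[\log L_t(\vb)+\log\frac{\tau(S')}{w_t(S')}-\log\frac{\tau(S)}{w_t(S)}\right].
\]
Under $\E_\pi$, the states $S$ and $S'$ have the same distribution. The error in the ratio therefore cancels exactly, and what remains is an on-policy quantity.

Independence of the transitions can be replaced by mixing of the \emph{behavior} chain. Let $t_\mu$ be its mixing time, and skip $\lceil2\log_2n\rceil t_\mu$ steps of a trajectory before each retained transition. The $n$ retained transitions are then within total variation $1/n$ of independent ones \citep[Section~4.5]{levin2017}, which adds at most $H^2/n$ to the bound.

\textbf{Computation.} With finite classes, a step takes $O(|\cW||\cF|)$ operations and no transition is stored. General convex classes require the integrals in Eq~\eqref{eq:predict}. These can be avoided when $\cW$ and $\cF$ are the convex hulls of $K_1$ and $K_2$ features. Treat the $K\doteq K_1K_2$ pairs of features as assets with returns $M_t$, and let an online portfolio algorithm choose $\lambda_t$ on these pairs. Such an algorithm has regret at most $N$ if $\sum_{t\le n}\log(\langle\lambda,M_t\rangle/\langle\lambda_t,M_t\rangle)\le N$ for every sequence of positive returns and every distribution $\lambda$.
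\begin{proposition}
\label{prop:portfolio}
(Reduction to portfolio selection) If the portfolio algorithm plays distributions of full support and has regret at most $N$, then the bound of Theorem~\ref{thm:upper} holds with $N$ in place of $N_n$.
\end{proposition}
\citet[Theorem~1.1]{jezequel2022} obtain $N=O(K\log(n+K))$ in time $\tilde O(K^2n+K^3)$ per step. Soft-Bayes \citep{orseau2017} obtains $N=2\sqrt{nK\log K}+\log K$ with $O(K)$ time and memory per step.

\textbf{Approximation Error.} Assumption~\ref{assu:real} need not hold exactly. For $w\in\cW$, define
\[
\epsilon_w\doteq\E_\pi\left|\frac{w(S')}{\tau(S')}-\frac{w(S)}{\tau(S)}\right|,\qquad\|g\|_w^2\doteq\E_\mu[w(S)g(S)^2].
\]
\begin{proposition}
\label{prop:approx}
Suppose that Assumptions~\ref{assu:ergodic} and~\ref{assu:bounded} hold, that $\omega>0$, and that $0<w\le Bw'$ for all $w,w'\in\cW$. Then for every $(w,f)\in\cW\times\cF$,
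\[
\E\|\hat v_n-\vb\|_w^2\le\frac{cH^3}{\omega}\left(\frac{CN_n}{n}+\epsilon_w\log(2B)\right)+\frac{cH^2}{\omega^2}\|f-\vb\|_w^2 .
\]
\end{proposition}
A good approximation of $\tau$ suffices, because $\epsilon_w\le2\E_\mu|w(S)-\tau(S)|$ and the two squared norms of $\hat v_n-\vb$ differ by at most $H^2\E_\mu|w(S)-\tau(S)|$. Much less is needed, however. Suppose $w=\tau$ in one room and $w=2\tau$ in the other. Then $\epsilon_w$ is just the probability of passing through the door, and $\|\cdot\|_w$ is equivalent to $\|\cdot\|$.

\textbf{Distributional Learning.} \citet{zhang2020reverse} detect anomalies with the distribution $\eta^s_\pi$ of the reverse return given that the stationary chain is at $s$. We can learn it by changing only the score. Let each $f(s)$, and hence $v_t(s)$, be the distribution function of a law on $[0,H]$. Let $y_t$ be the distribution function of $R_t+\gamma(S_t)X$, where the transition is fixed and $X\sim v_t(S_t)$. We use
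\begin{equation}
\label{eq:score-dist}
L_t(f)\doteq1+\frac1H\int_0^H\frac{\big(f(S'_t)-v_t(S'_t)\big)\big(y_t-v_t(S'_t)\big)}{\big(\frac12+v_t(S'_t)\big)\big(\frac32-v_t(S'_t)\big)}\,dx,
\end{equation}
where all distribution functions are evaluated at $x$.

We can also learn the reversed chain $\bar p_\pi(\cdot|s')$, the law of $(S,A,R)$ given $S'=s'$ under $\E_\pi$. Suppose the rewards take finitely many values, let each $f(\cdot|s')$ be a candidate for this law, and use
\begin{equation}
\label{eq:score-model}
L_t(f)\doteq f(S_t,A_t,R_t\,|\,S'_t)\,/\,v_t(S_t,A_t,R_t\,|\,S'_t).
\end{equation}
No score is needed when $\rho(S_t,A_t)=0$.
\begin{proposition}
\label{prop:dist}
Suppose that Assumption~\ref{assu:ergodic} holds, that $\cW$ is as in Assumptions~\ref{assu:bounded} and~\ref{assu:real}, and that $\cF$ is finite.

(a) If the question is discounted with horizon $H$ and $\eta_\pi\in\cF$, then the score~\eqref{eq:score-dist} gives
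\[
\textstyle\E\sum_sd_\pi(s)\,W_1\big(\hat v_n(s),\eta_\pi^s\big)^2\le4CH^3N_n/n,
\]
where $W_1$ is the Wasserstein distance.

(b) If $\bar p_\pi\in\cF$, then the score~\eqref{eq:score-model} gives
\[
\textstyle\E\sum_sd_\pi(s)\,\mathrm{KL}\big(\bar p_\pi(\cdot|s)\,\|\,\hat v_n(\cdot|s)\big)\le2CN_n/n.
\]
\end{proposition}
By the chain rule and stationarity, (b) yields the joint law of the last $m$ transitions given the present state, with average KL error at most $2mCN_n/n$. A single run then answers all bounded questions about those transitions, including questions that are not sums of rewards.

\section{Lower Bounds}
\label{sec:lower}
By a \emph{problem}, we mean a family of MDPs that share the states, the actions, the rewards, $\gamma$, $\pi$, $\mu$, $\cW$ and $\cF$, and that satisfy Assumptions~\ref{assu:ergodic}--\ref{assu:real}. Its \emph{risk} is the infimum over all estimators $\hat v$ of the largest value of $\E\|\hat v-\vb\|^2$ in the family.
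\begin{theorem}
\label{thm:lower}
For all $C\ge3$, $H\ge8$, and integers $J,n\ge1$, each of the following problems exists.

(a) A problem with $\gamma\equiv1-1/H$, $|\cW|=1$, $|\cF|=2^J$, and $|\cS|=2J+2$, whose risk is at least $c\min\{H^2,CH^3J/n\}$.

(b) A problem with $\gamma(s)\in\{0,1\}$, $|\cW|=1$, and $|\cF|=2^J$, whose risk is at least $c\min\{1,CH^4J/n\}$.

(c) A problem with $\gamma\equiv1-1/H$, $|\cW|=2^{J+1}$, and $|\cF|=2$, whose risk is at least $cH^2$ if $n\le CHJ/2$.
\end{theorem}
Consider all problems with $\log(|\cW||\cF|)\le N$, where $N\ge1$. For $n\ge CH^4N$, the two theorems determine the worst-case risk up to universal constants:
\[
\Theta(CH^3N/n)\ \text{ for discounted questions},\qquad\Theta(CH^4N/n)\ \text{ for general questions}.
\]
In (a) and (b) the learner is told the density ratio. Not knowing it therefore costs no more than replacing $\log|\cF|$ by $\log(|\cW||\cF|)$ in the worst-case rate. Part (c) shows that some such cost is necessary. Even if the Reverse GVF is one of two known functions, constant relative accuracy takes order $CH\log|\cW|$ transitions, which is what Theorem~\ref{thm:upper} uses. Part (a) also shows that our tabular rate is optimal up to the logarithm. Since $W_1$ dominates the difference of means, it shows that Proposition~\ref{prop:dist}(a) is optimal too.

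\section{Related Work}
\label{sec:related}
The closest work is that of \citet{zhang2020reverse} and \citet{xu2021}. The GenTD algorithm of the latter couples linear Reverse TD with GradientDICE \citep{zhang2020dice}. It has an $O(1/n)$ rate when the linear equations for the ratio are nonsingular, with constants that depend on the instance. Other ratio estimators include COP-TD \citep{hallak2017,gelada2019} and minimax weight learning \citep{uehara2020}. \citet{laan2026} show that realizability suffices for estimating a discounted occupancy ratio, because the adjoint Bellman operator contracts relative entropy, and they also treat an undiscounted analogue. \citet{laan2025} use the fitted ratio to learn forward value functions without completeness; see also \citet{huang2022}. We too measure progress by relative entropy. A forward method, however, may choose a convenient weighting, such as a discounted one, whereas Eq~\eqref{eq:bellman} is defined by the stationary distribution. By Proposition~\ref{prop:failure}, an analysis that needs an accurate stationary ratio cannot give Theorem~\ref{thm:upper}.

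Reversed chains appear in \citet{morimura2010} and \citet{chelu2020}. \citet{zhang2020reverse} argue that working with them directly is feasible only on-policy. Proposition~\ref{prop:dist}(b) shows that they can be learned off-policy given a ratio class. For forward prediction of a Markov chain from its own trajectory, rates free of mixing were obtained by \citet{han2023}.

Several of our tools come from online learning. Wealth-weighted averaging is due to \citet{cover1991}, and the shrinking argument in Lemma~\ref{lem:wealth} to \citet{blum1999}. Damped multiplicative updates, and their analysis by concavity of the logarithm, appear in Prod and Soft-Bayes \citep{cesa2007,orseau2017}. Eq~\eqref{eq:predict} has the form of prediction with specialists \citep{freund1997} and of the distribution-weighted rule of \citet{mansour2008}, who also show that fixed averages fail in domain adaptation. To our knowledge, the transfer of wealth from the departure state to the arrival state in Eq~\eqref{eq:update}, and the resulting cancellation, are new. Our score treats values as Bernoulli means, as log-loss value fitting does \citep{ayoub2024}, and our analysis uses the nonexpansion property of \citet{tsitsiklis1997}.

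The lower bounds use slowly exiting states as in \citet{azar2013} and hidden state labels as in \citet{foster2022}. The fourth power comes from lifting \citep{diaconis2000}: a walk that crosses a corridor in $H$ steps looks like one that needs $H^2$ steps when its direction is hidden.

\section{Conclusion}
We have shown that the cost of learning retrospective knowledge off-policy is set by coverage, the complexity of the function classes, and the horizon of the question. The mixing time of the target policy plays no role. Our bounds are in expectation and assume known action probabilities, and the lower bounds concern independent transitions. It remains open whether whole trajectories lower the exponent four off-policy, and whether the fast rate can be reached for linear classes in linear time per step.

\section*{Broader Impact}
This work is theoretical, and we report no experiments. It may help in building anomaly detectors for a policy before that policy is deployed. Our guarantees are averages under $d_\pi$, so they do not certify such a detector at rarely visited states.

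\appendix

\section{Failure of Ratio Estimation and of Candidate Selection}
\label{sec:failure}
All our lower bounds use the following fact. Suppose the laws of the data under two hypotheses $\theta=\pm1$ are within total variation $\alpha$. Then every statistic $X$ and every constant $D$ satisfy
\begin{equation}
\label{eq:twopoint}
\tfrac12\E_{+}(X-D)^2+\tfrac12\E_{-}(X+D)^2\ge(1-\alpha)D^2 .
\end{equation}
To see this, integrate $(X-D)^2+(X+D)^2\ge2D^2$ against the minimum of the two laws.

\begin{proposition}
\label{prop:failure}
For every $n$, each of the following exists.

(a) A pair of two-state MDPs with $C=3$ such that every estimator $\hat\tau$ has $\E\sum_sd_\mu(s)(\hat\tau(s)-\tau(s))^2\ge1/5$ in one of them.

(b) A problem with two MDPs, $C=10$, $H=1$, $|\cW|=2$, and $\cF=\{f_1,f_2\}$, such that every estimator $xf_1+(1-x)f_2$ with a data-dependent scalar $x$ has mean squared error at least $1/20$ in one of them.
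\end{proposition}
By Theorem~\ref{thm:upper}, Portfolio Reverse TD has error at most $c/n$ on the problem in (b).

\begin{proof}
In both parts there are two actions, $\pi$ takes $a_1$, and $\mu$ is uniform.

(a) Under $a_1$, the two states are left with probabilities $(\epsilon,3\epsilon)$ in the first MDP and $(3\epsilon,\epsilon)$ in the second. Under $a_2$, they are left with the complementary probabilities. Then $d_\mu$ is uniform and $\tau=(1,1)\pm(\frac12,-\frac12)$. The laws of one transition are within total variation $2\epsilon$. Take $\epsilon=1/(10n)$ and apply Eq~\eqref{eq:twopoint} at each state.

(b) The states are $z$, $x_1,\dots,x_m$, and $y_1,\dots,y_m$, with $m\ge2$. Let $\gamma\equiv0$, and let the reward be 1 on leaving $z$ and 0 otherwise. Put $q_i\doteq2^{i-2}/(2^m-1)$ and $Q_i\doteq\sum_{j\le i}q_j$, so that $Q_m=\frac12$ and $Q_i\le2q_i$. Under $a_1$, the state $z$ moves to each of $x_i$ and $y_i$ with probability $q_i$. For $i<m$, $x_i$ moves to $x_{i+1}$ and $y_i$ to $y_{i+1}$. In the first MDP, $y_m$ moves to $z$, and $x_m$ moves to $x_1$ or $z$ with equal probability. The second MDP exchanges the roles of $x$ and $y$.

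Let $P_\pi$ be this transition matrix and $\nu$ the uniform distribution. The columns of $P_\pi$ sum to at most 2, so $2\nu-\nu P_\pi$ is a distribution. Action $a_2$ draws the next state from it. Hence $d_\mu=\nu$ in both MDPs. Only two rows of $P_\pi$ differ between them, so the laws of one transition are within total variation $1/m$.

In the first MDP, with $\zeta\doteq d_\pi(z)$, we have $d_\pi(y_i)=\zeta Q_i$ and $d_\pi(x_i)=\zeta(\frac12+Q_i)$. Thus $\zeta\le2/m$ and $\tau\le5$, and the states $x_i$ have total mass at least $1-4/m$. The Reverse GVF is the probability that the previous state is $z$. The Reverse GVFs $f_1,f_2$ of the two MDPs therefore satisfy $f_1(x_i)\le2q_i$ and $f_2(x_i)=q_i/Q_i\ge\frac12$. It follows that
\[
\textstyle\|f_1-f_2\|^2\ge\sum_id_\pi(x_i)(\frac14-2q_i)\ge\frac14-\frac3m,
\]
and the same holds in the second MDP by symmetry. Applying Eq~\eqref{eq:twopoint} to $x-\frac12$ bounds the average error below by $\frac14(1-\frac nm)(\frac14-\frac3m)$. This exceeds $1/20$ for large $m$.
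\end{proof}

\section{Proofs}
\label{sec:proofs}
We write $L^v(f)$ for the score on a generic transition $(S,A,R,S')$, with $v$ in place of $v_t$. Inside $\E_\pi$, the iterates $w_t$ and $v_t$ are held fixed. The first lemma applies to all three scores. It uses only that the score is nonnegative, is an affine function of $f(S')$, and equals 1 at $f=v$.

\begin{lemma}
\label{lem:wealth}
Let $(w,f)\in\cW\times\cF$ with $w>0$, and suppose that the score of $f$ is positive almost surely whenever $\rho>0$. Put $u\doteq w/\tau$ and $g_t\doteq\log(w/w_t)$. Then
\begin{equation}
\label{eq:wealth}
\E\sum_{t=1}^n\E_\pi\Big[u(S)\big(\log L^{v_t}(f)+g_t(S')-g_t(S)\big)\Big]\le2CN_n .
\end{equation}
In particular, if $\tau\in\cW$, then $\E\sum_{t=1}^n\E_\pi[\log L^{v_t}(f)]\le2CN_n$.
\end{lemma}
\begin{proof}
Since $\cW$ contains a positive function, $w_1>0$. Since $M_t\ge\frac12$, we have $w_t\ge2^{1-t}w_1>0$. The properties of the score and Eq~\eqref{eq:predict} give
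\[
\int w'(S'_t)L_t(f')\,d\lambda_t(w',f')=w_t(S'_t)L_t(v_t)=w_t(S'_t).
\]
Hence $\int M_t\,d\lambda_t=1$, and by induction $\int\prod_{t\le n}M_t\,d\lambda_1=1$.

We claim that for every data sequence,
\begin{equation}
\label{eq:pathwise}
\textstyle\sum_{t\le n}\log M_t(w,f)\le N_n .
\end{equation}
If both classes are finite, this holds because $(w,f)$ has mass $\exp(-N_n)$ under $\lambda_1$. If $\cW$ is convex of dimension $K$, replace the point $w$ by the set $(nw+\cW)/(n+1)$, which has mass $(n+1)^{-K}$. As $M_t$ is nonnegative and affine in its first argument, moving from $w$ to any point of this set multiplies $M_t$ by at least $n/(n+1)$, and the product by at least $\exp(-1)$. The same argument applies to $\cF$, and Eq~\eqref{eq:pathwise} follows.

Now write $M_t(w,f)=1-a+aZ$, where
\[
a\doteq\frac{\rho(S_t,A_t)w(S_t)}{2C}\in[0,\tfrac12],\qquad Z\doteq L_t(f)\exp\big(g_t(S'_t)-g_t(S_t)\big).
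\]
By concavity, $\log M_t(w,f)\ge a\log Z$. By Eq~\eqref{eq:change}, the expectation of $a\log Z$ given the first $t-1$ transitions is $1/(2C)$ times the $t$-th summand of Eq~\eqref{eq:wealth}. Summing and using Eq~\eqref{eq:pathwise} proves Eq~\eqref{eq:wealth}. If $w=\tau$, then $u=1$, and $\E_\pi[g_t(S')-g_t(S)]=0$ by stationarity.
\end{proof}

Let $\kl(P\|Q)$ be the relative entropy between Bernoulli distributions, and let $\operatorname{logit}P\doteq\log\frac{P}{1-P}$.
\begin{lemma}
\label{lem:identity}
For $P,Q,Y,Y^*\in(0,1)$, let
\[
\Lambda\doteq1+\frac{(P-Q)(Y-Q)}{Q(1-Q)},\qquad I\doteq Y^*\log\frac PQ+(1-Y^*)\log\frac{1-P}{1-Q},
\]
and define $T$ by $\operatorname{logit}T=\operatorname{logit}Y+\operatorname{logit}P-\operatorname{logit}Q$. Then $\Lambda>0$ and
\[
\log\Lambda=I-\kl(Y^*\|Y)+\kl(Y^*\|T).
\]
\end{lemma}
\begin{proof}
We have $\Lambda=Y\frac PQ+(1-Y)\frac{1-P}{1-Q}$. Hence $T=\frac{YP}{\Lambda Q}$ and $1-T=\frac{(1-Y)(1-P)}{\Lambda(1-Q)}$. Substitute these into $\kl(Y^*\|T)$.
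\end{proof}

\begin{lemma}
\label{lem:resolvent}
If $h\le H$, then $\|g\|\le8H\|g-\Pb g\|$ for every $g$.
\end{lemma}
\begin{proof}
The functions $\Pb^j1$ are nonincreasing in $j$ and sum to at most $H$. So $\Pb^m1\le\frac14$ for $m\doteq\lfloor4H\rfloor$. The Cauchy--Schwarz inequality gives $(\Pb^jg)^2\le(\Pb^j1)\,\Pb^j(g^2)$, and $\Pb$ does not increase the $d_\pi$-mean of a nonnegative function. Hence $\|\Pb g\|\le\|g\|$ and $\|\Pb^mg\|\le\frac12\|g\|$ for every $g$. Therefore $\frac12\|g\|\le\|g-\Pb^mg\|\le m\|g-\Pb g\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:proof-upper}
\begin{proof}
Fix $v:\cS\to[0,H]$, and put $e\doteq\vb-v$ and $G\doteq\E_\pi[\log L^v(\vb)]$. We show that
\begin{equation}
\label{eq:gain}
\omega\|e\|^2\le240H^3\cdot\frac G2\qquad\text{and}\qquad\|e\|^2\le cH^4G .
\end{equation}

Let $b(x)\doteq(H+x)/(8H)$ and $k(x,z)\doteq\kl(b(x)\|b(z))$. The targets $y\doteq R+\gamma(S)v(S)$ and $y^*\doteq R+\gamma(S)\vb(S)$ lie in $[0,2H]$. Apply Lemma~\ref{lem:identity} with
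\[
P=b(\vb(S')),\quad Q=b(v(S')),\quad Y=b(y),\quad Y^*=b(y^*),
\]
so that $\Lambda=L^v(\vb)$. Eq~\eqref{eq:bellman} gives $\E_\pi[Y^*|S']=P$, and hence $\E_\pi[I\,|\,S']=k(\vb(S'),v(S'))$. By stationarity, $G=G_1+G_2$, where
\[
G_1\doteq\E_\pi\big[k(\vb(S),v(S))-k(y^*,y)\big],\qquad G_2\doteq\E_\pi[\kl(Y^*\|T)]\ge0 .
\]

We first bound $G_1$. Abbreviate $\gamma\doteq\gamma(S)$, and put $\kappa\doteq R/H+1-\gamma$ and $z_\sigma\doteq v(S)+\sigma e(S)\in[0,H]$. The second derivative of $k$ in its first argument is $\beta$, so Taylor's formula gives
\[
k(\vb(S),v(S))-k(y^*,y)=e(S)^2\int_0^1(1-\sigma)\big[\beta(z_\sigma)-\gamma^2\beta(R+\gamma z_\sigma)\big]\,d\sigma .
\]
Let $\psi(z)\doteq7+6z-z^2$, so that $\beta(Hz)=1/(H^2\psi(z))$. For $x,z\in[0,1]$, we have $\psi(z)\le12$, $\psi(x+\gamma z)\le15$, and
\[
\psi(x+\gamma z)-\gamma^2\psi(z)=7(1-\gamma^2)+6\gamma(1-\gamma)z+x(6-x-2\gamma z)\ge3(x+1-\gamma).
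\]
The bracket in the integral is thus at least $\kappa/(60H^2)$, and
\begin{equation}
\label{eq:pointwise}
k(\vb(S),v(S))-k(y^*,y)\ge\frac{\kappa\,e(S)^2}{120H^2}.
\end{equation}
In particular $G_1\ge0$. As $\E_\pi[\kappa|S]\ge\omega/H$, the first inequality in Eq~\eqref{eq:gain} follows.

For the second inequality we also use $G_2$. Let
\[
\ell(x)\doteq\operatorname{logit}b(x)=\log\frac{H+x}{7H-x},\qquad\Delta(s)\doteq\ell(\vb(s))-\ell(v(s)),\qquad\Delta^\circ\doteq\ell(y^*)-\ell(y).
\]
Then $\operatorname{logit}Y^*-\operatorname{logit}T=\Delta^\circ-\Delta(S')$. The odds of $Y$ and $Y^*$ lie in $[\frac17,\frac35]$, and those of $P$ and $Q$ lie in $[\frac17,\frac13]$. So the odds of $T$ and $Y^*$ both lie in $[\frac3{49},\frac75]$. In logit coordinates, $\kl$ is the Bregman divergence of $x\mapsto\log(1+\exp x)$, whose second derivative is at least $1/19$ on this range. Therefore
\[
\E_\pi\big[(\Delta(S')-\Delta^\circ)^2\big]\le38G_2 .
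\]
Next,
\[
\Delta^\circ-\gamma\Delta(S)=\gamma e(S)\int_0^1\big[\ell'(R+\gamma z_\sigma)-\ell'(z_\sigma)\big]\,d\sigma .
\]
We have $|\ell''|\le H^{-2}$ on $[0,2H]$. Also $|R-(1-\gamma)z_\sigma|$ is at most both $H$ and $H\kappa$, so its square is at most $H^2\kappa$. Hence $(\Delta^\circ-\gamma\Delta(S))^2\le\kappa e(S)^2/H^2$, whose expectation is at most $120G_1$ by Eq~\eqref{eq:pointwise}. Jensen's inequality now gives
\[
\|\Delta-\Pb\Delta\|^2\le\E_\pi\big[(\Delta(S')-\gamma\Delta(S))^2\big]\le76G_2+240G_1\le240G .
\]
Finally, $\ell'\ge2/(3H)$ on $[0,H]$. By Lemma~\ref{lem:resolvent},
\[
\|e\|\le\tfrac32H\|\Delta\|\le12H^2\sqrt{240G},
\]
which completes the proof of Eq~\eqref{eq:gain}.

Applying Eq~\eqref{eq:gain} to each $v_t$ and using Lemma~\ref{lem:wealth}, we obtain
\[
\textstyle\E\sum_{t\le n}\|v_t-\vb\|^2\le\min\{240H^3/\omega,\,cH^4\}\,CN_n .
\]
Convexity of the squared norm gives the bound for $\hat v_n$. For finite classes, neither the algorithm nor $N_n$ depends on $n$. Then $\sum_{t\ge1}\|v_t-\vb\|^2$ is finite with probability 1, and $v_t\to\vb$ because $d_\pi>0$.
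\end{proof}

\subsection{Proof of Proposition~\ref{prop:portfolio}}
\begin{proof}
Full support gives $w_t>0$, and $\langle\lambda_t,M_t\rangle=1$ as in Lemma~\ref{lem:wealth}. Let $\lambda^*$ be the product of convex weights that represent $\tau$ and $\vb$. Since $M_t$ is affine in each argument, $\langle\lambda^*,M_t\rangle=M_t(\tau,\vb)$. The regret bound is therefore Eq~\eqref{eq:pathwise} for $(\tau,\vb)$, with $N$ in place of $N_n$. The rest of the argument is unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}
\begin{proof}
We bound the $t$-th summand of Eq~\eqref{eq:wealth} from below, using the notation of Appendix~\ref{sec:proof-upper} with $v=v_t$. For any bounded $X$, replacing $u(S)$ by $u(S')$ in $\E_\pi[u(S)X]$ changes it by at most $\epsilon_w\sup|X|$. We apply this to three terms.

First, $|g_t|\le\log B$, so stationarity gives $\E_\pi[u(S)(g_t(S')-g_t(S))]\ge-\epsilon_w\log B$.

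Second, $|I|\le1$ because $P,Q\in[\frac18,\frac14]$. Moreover, $\E_\pi[u(S')I]=\E_\pi[u(S)k(\vb(S),v(S))]$. Lemma~\ref{lem:identity} and Eq~\eqref{eq:pointwise} then give
\[
\E_\pi[u(S)\log L^v(\vb)]\ge\frac{\omega\|e\|_w^2}{120H^3}-\epsilon_w .
\]

Third, let $\xi\doteq f-\vb$ and $D\doteq\log L^v(f)-\log L^v(\vb)$, so that $|D|\le1$. Write $\beta\doteq\beta(v(S'))\le1/(7H^2)$, $\delta\doteq y-v(S')$, and $\delta^*\doteq y^*-\vb(S')$. By the mean value theorem, $D=\beta\delta\xi(S')/\tilde L$ for some $\tilde L$ between the two scores. Here $\tilde L\ge\frac57$ and $|\tilde L-1|\le\frac{2}{7H}(|e(S')|+|\xi(S')|)$. Since $\delta-\delta^*=e(S')-\gamma e(S)$,
\[
|D-\beta\delta^*\xi(S')|\le H^{-2}|\xi(S')|\big(|e(S)|+|e(S')|+|\xi(S')|\big).
\]
We have $\E_\pi[\delta^*|S']=0$ and $\E_\pi[u(S')e(S)^2]\le\|e\|_w^2+H^2\epsilon_w$. The Cauchy--Schwarz inequality yields
\[
\E_\pi[u(S)D]\ge-\epsilon_w-H^{-2}\|\xi\|_w\big(2\|e\|_w+H\sqrt{\epsilon_w}+\|\xi\|_w\big).
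\]

Add the three bounds. By Young's inequality and $\omega\le2H$, the summand is at least
\[
\frac{\omega\|e\|_w^2}{240H^3}-c\,\epsilon_w\log(2B)-\frac{c\|\xi\|_w^2}{\omega H}.
\]
Lemma~\ref{lem:wealth} and convexity finish the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dist}}
\begin{proof}
(a) Fix $v$ and identify laws with their distribution functions. Let $y$ and $y^*$ be the images of $v(S)$ and $\eta_\pi^S$ under $x\mapsto R+\gamma(S)x$. Both are laws on $[0,H]$. The Markov property gives $\E_\pi[y^*(x)|S']=\eta_\pi^{S'}(x)$. Put $b(z)\doteq(2z+1)/4$ and
\[
\Phi(F,F')\doteq\frac1H\int_{\mathbb R}\kl\big(b(F(x))\,\|\,b(F'(x))\big)\,dx .
\]
For laws on $[0,H]$, the integrand vanishes outside that interval. A change of variables gives $\Phi(y^*,y)=\gamma(S)\Phi(\eta_\pi^S,v(S))$, which also holds when $\gamma(S)=0$.

The score $L^v(\eta_\pi)$ is the average over $x\in[0,H]$ of $\Lambda$ in Lemma~\ref{lem:identity}, with $P,Q,Y,Y^*$ the images under $b$ of $\eta_\pi^{S'}(x)$, $v(S')(x)$, $y(x)$, $y^*(x)$. Jensen's inequality, that lemma, and stationarity give
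\[
\E_\pi[\log L^v(\eta_\pi)]\ge\E_\pi\big[\Phi(\eta_\pi^{S'},v(S'))-\Phi(y^*,y)\big]\ge\frac1H\,\E_\pi\big[\Phi(\eta_\pi^S,v(S))\big].
\]
By the Pinsker and Cauchy--Schwarz inequalities,
\[
\Phi(F,F')\ge\frac1{2H}\int_0^H(F-F')^2\,dx\ge\frac{W_1(F,F')^2}{2H^2}.
\]
Apply Lemma~\ref{lem:wealth} and the convexity of $W_1^2$.

(b) The true candidate always has positive wealth, so the score is well defined whenever $\rho>0$. We have $\E_\pi[\log L^v(\bar p_\pi)]=\sum_sd_\pi(s)\mathrm{KL}(\bar p_\pi(\cdot|s)\|v(\cdot|s))$. Apply Lemma~\ref{lem:wealth} and the convexity of KL.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
In all three constructions, the reward is a function of the departure state. Parts (a) and (b) share the following scheme. For $\theta\in\{\pm1\}^J$, we build an ergodic chain whose stationary distribution $d$ does not depend on $\theta$. The action \texttt{go} follows this chain, and the action \texttt{idle} leaves the state unchanged. The target policy always takes \texttt{go}, and the behavior policy takes it with probability $1/C$. Then $d_\mu=d_\pi=d$, so we may take $\cW=\{1\}$. The class $\cF$ consists of the $2^J$ Reverse GVFs. At each state that we use, $\vb$ depends on a single coordinate $\theta_j$. We average over $\theta$ and apply Eq~\eqref{eq:twopoint} state by state, as in Assouad's method.

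To bound total variation, note that changing the probability of an outcome from $p(1+\eta)$ to $p(1-\eta)$, with $|\eta|\le\frac12$, contributes at most $8p\eta^2$ to the $\chi^2$ divergence. If the laws of one transition have divergence $\chi^2$, the laws of $n$ transitions are within total variation $\sqrt{n\chi^2/2}$.

\begin{proof}[Proof of (a)]
The states are $\hi$, $\lo$, and $(j,\sigma)$ for $1\le j\le J$ and $\sigma=\pm1$. Their rewards are $1$, $0$, and $\frac12$, respectively. The chain stays in place with probability $\gamma=1-1/H$ and otherwise jumps. From $(j,\sigma)$, it jumps to $\hi$ or $\lo$ with equal probability. It jumps to $(j,\sigma)$ with probability $(1+\sigma\theta_j\epsilon)/(2J)$ from $\hi$, and $(1-\sigma\theta_j\epsilon)/(2J)$ from $\lo$. Then $d(\hi)=d(\lo)=\frac14$ and $d(j,\sigma)=1/(4J)$. Substitution into Eq~\eqref{eq:bellman} shows that $u\doteq\vb-H/2$ is
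\[
u(\hi)=-u(\lo)=\frac{\gamma}{2(1-\gamma^2)},\qquad u(j,\sigma)=\frac{\sigma\theta_j\epsilon H}{2(1+\gamma)^2}.
\]
Flipping $\theta_j$ affects four outcomes, with probabilities $(1\pm\epsilon)/(8CHJ)$. Hence $\chi^2\le4\epsilon^2/(CHJ)$ for $\epsilon\le\frac12$. With $\epsilon^2\doteq\min\{\frac14,CHJ/(8n)\}$, the total variation is at most $\frac12$. The states $(j,\sigma)$ have total mass $\frac12$, so the risk is at least $\frac14(\epsilon H/8)^2$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $m\doteq\lfloor(H-2)/3\rfloor\ge\max\{2,H/6\}$, $q\doteq1/m^2$, and $0<\epsilon\le1/(4m)$. Define
\[
\phi_i\doteq\epsilon(1-qi^2)\quad(-m\le i\le m),\qquad\epsilon_i\doteq\epsilon(1-2i)+\phi_{i-1}\quad(-m<i\le m).
\]
Then $\phi_{-m}=0$, $\phi_i=(1-q)\phi_{i-1}+q\epsilon_i$, and $|\epsilon_i|\le2m\epsilon\le\frac12$.

The states are $z$, $\hi$, $\lo$, and the corridor states $(j,\sigma,i)$ for $1\le j\le J$, $\sigma=\pm1$, and $|i|\le m$. The reward is 1 at $\hi$ and 0 elsewhere. The discount is 0 at $z$ and 1 elsewhere. We specify the chain through its time reversal, which moves as follows.
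\begin{itemize}
\item From $z$, it moves to $(j,\sigma,m)$ with $(j,\sigma)$ uniform.
\item From $(j,\sigma,i)$ with $i>-m$, it moves to $(j,\sigma,i-1)$ with probability $1-q$, to $\hi$ with probability $q(1+\sigma\theta_j\epsilon_i)/2$, and to $\lo$ otherwise.
\item From $(j,\sigma,-m)$, it moves to $\hi$ or $\lo$ with equal probability.
\item From $\hi$ or $\lo$, it moves to $z$ with probability $1/m$ and otherwise stays.
\end{itemize}
The perturbations cancel over $\sigma$, so the stationary distribution is
\[
d(z)=\zeta,\qquad d(\hi)=d(\lo)=\frac{\zeta m}2,\qquad d(j,\sigma,i)=d_i\doteq\frac{\zeta(1-q)^{m-i}}{2J},
\]
where $1/(4m)\le\zeta\le1/m$. Note that $(1-q)^{2m}\ge\frac14$. We have $h(\hi)=h(\lo)=m$, and so $h\le3m+2\le H$ everywhere. Eq~\eqref{eq:bellman} gives $\vb(\hi)=m-1$, $\vb(\lo)=0$, $\vb(z)=m/2$, and
\[
\vb(j,\sigma,i)=\frac m2(1+\sigma\theta_j\phi_i).
\]
This value depends on $i$ only through $a\doteq|i|$. We call $(j,\sigma,a)$ the \emph{group} of the state.

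Suppose first that the learner observes only the group of each corridor state. The outcomes affected by $\theta_j$ are the \texttt{go} transitions from $\hi$ or $\lo$ to a group $(j,\sigma,a)$. For each $a$ there are four, with probabilities $p_a(1\pm\eta_a)$ and $|\eta_a|\le\frac12$. For $a<m$, we have $p_a\le q\zeta/(2CJ)$, and $\eta_a$ is the average of $\epsilon_a$ and $\epsilon_{-a}$ with weights $d_a$ and $d_{-a}$. As $|\epsilon_i+2i\epsilon|\le2\epsilon$,
\[
|\eta_a|\le2\epsilon+2a\epsilon\,\frac{d_a-d_{-a}}{d_a+d_{-a}}\le2\epsilon+4a^2q\epsilon\le6\epsilon .
\]
For $a=m$, we have $p_m\le\zeta/(2CJ)$ and $|\eta_m|\le qd_m|\epsilon_m|/d_{-m}\le8\epsilon/m$. Hence
\[
\chi^2\le32\sum_{a=0}^mp_a\eta_a^2\le\frac{1100\,\epsilon^2}{CJm^2}.
\]
With $\epsilon^2\doteq\min\{1/(16m^2),CJm^2/(8800n)\}$, flipping $\theta_j$ changes the law of the grouped data by at most $\frac14$ in total variation.

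We now make the states fully observed. Replace each corridor state by $U\doteq16n^2$ copies, and let the reversed chain pick a uniform copy on entering it. Give each group a fixed set of names, assigned to its copies by a uniformly random bijection. The names are the states of the MDP, and the family contains all choices of $\theta$ and of the bijections. The rewards, $\gamma$, $\tau$ and $\vb$ are constant on groups, so they do not depend on the bijections.

Condition on the sequence of actions and original states in the data. At most $2n$ copies are drawn, independently and uniformly, where an idle transition counts as one draw. They are all distinct with probability at least $1-2n^2/U$. In that case, their names are uniform draws without replacement from their groups, a law that depends only on the grouped data. After averaging over the bijections, flipping $\theta_j$ therefore changes the law of the full data by at most $\frac14+4n^2/U=\frac12$.

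Every corridor name has stationary mass at least $\zeta/(8JU)$, whatever the bijections. At least $m$ indices $i$ have $\phi_i\ge\frac34\epsilon$. By Eq~\eqref{eq:twopoint}, the risk is at least
\[
\frac12\sum_{j,\sigma,i}\frac{\zeta}{8J}\cdot\frac{m^2\phi_i^2}{4}\ge c\,m^2\epsilon^2\ge c\min\{1,CH^4J/n\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
Let $K\doteq2^J$. The states are $o$, $\hi$, $\lo$, and the vectors $x\in\{\pm1\}^K$. The reward is 1 at $\hi$, 0 at $\lo$, and $\frac12$ elsewhere. The actions are $+1$, $-1$, and \texttt{idle}. The MDPs are indexed by $\theta=\pm1$ and $1\le k\le K$. Under action $a=\pm1$, the state stays in place with probability $\gamma=1-1/H$ and otherwise jumps:
\begin{itemize}
\item from $o$ to $x$ with probability $2^{-K}(1+a\theta x_k/2)$;
\item from $x$ to $\hi$ with probability $(1+ax_k/2)/2$, and to $\lo$ otherwise;
\item from $\hi$ and $\lo$ to $o$.
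\end{itemize}
The target policy takes $+1$. The behavior policy takes each of $\pm1$ with probability $3/(2C)$ and otherwise idles.

Under $\mu$ the perturbations cancel. Thus $d_\mu$ gives mass $\frac13$ to each of $\{o\}$, $\{\pm1\}^K$, and $\{\hi,\lo\}$, and is uniform within these sets. The ratio is
\[
\tau(o)=1,\qquad\tau(x)=1+\theta x_k/2,\qquad\tau(\hi)=1+\theta/4,\qquad\tau(\lo)=1-\theta/4 .
\]
So $\tau\rho\le C$, and we let $\cW$ consist of these $2K$ functions.

When the reversed chain of $\pi$ jumps, it goes from $\hi$ and $\lo$ to a vector, from every vector to $o$, and from $o$ to $\hi$ with probability $p\doteq(1+\theta/4)/2$ and to $\lo$ otherwise. Hence $\vb$ is constant on the vectors and does not depend on $k$, which gives $|\cF|=2$. Put $u\doteq\vb-H/2$, $V\doteq p\,u(\hi)+(1-p)u(\lo)$, and $Z\doteq\theta/8+\gamma V$. Eq~\eqref{eq:bellman} yields
\[
u(o)=\frac{Z}{1+\gamma},\qquad u(x)=\frac{\gamma\,u(o)}{1+\gamma},\qquad V=\gamma Z+(1-\gamma)\gamma\,u(x).
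\]
Solving these equations gives $(1-\gamma^2)\big(1-\gamma^3/(1+\gamma)^3\big)Z=\theta/8$. Thus $u(o)=\theta D$ for a constant $D\ge H/32$.

It remains to show that the data cannot determine $\theta$. Take as reference the MDP in which all terms containing $x_k$ are deleted. Relative to it, the likelihood ratio $X_k$ of one transition is $1\pm x_k/2$ on jumps into or out of a vector $x$, with a sign that does not depend on $k$. On all other transitions it is 1. Under the reference, these jumps have probability $2/(CH)$, and $x$ is uniform. Hence $\E[X_kX_l]=1+\mathbb I_{k=l}/(2CH)$. For fixed $\theta$, the mixture over $k$ of the laws of $n$ transitions has $\chi^2$ divergence from the reference equal to
\[
\frac1K\left[\Big(1+\frac1{2CH}\Big)^n-1\right]\le K^{-1/2},
\]
because $n\le CHJ/2\le CH\log K$. Each of the two mixtures is thus within total variation $\frac12K^{-1/4}$ of the reference, and they are within $2^{-1/4}$ of each other. Since $d_\pi(o)=\frac13$, Eq~\eqref{eq:twopoint} bounds the risk below by $\frac13(1-2^{-1/4})(H/32)^2$.
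\end{proof}

\end{document}
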